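# Minimax Kernel ANOVA on Metric Designs via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Independence tests based on the expected conditional characteristic function criterion (ECCFIC) weight pairs of observations through slices, a smoothing kernel or a graph on the conditioning variable. We determine the best weights. We condition on the design, which may lie in any metric space, and use a bounded kernel. The conditional laws are assumed to be Lipschitz in maximum mean discrepancy or, more generally, to obey $M$ quadratic constraints. One semidefinite program then gives both the weights and the detection limit. Against alternatives close to a common law, the resulting permutation test is asymptotically minimax among all tests, with the exact constant. This requires that no observation carry too much of the least favorable signal and that there be enough degrees of freedom. The latter holds on every design if the effective dimension of the kernel features grows faster than $\log M$. Without these conditions, the test is minimax up to a factor of order $\log M$ at every sample size $n\ge4$.

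**KEYWORDS** Independence; Kernel ANOVA; Minimax testing; Permutation test; Semidefinite programming.

## 1. Introduction

A test of whether the law of $X$ changes with $Y$ must decide which observations to compare. Ke and Yin (2020) introduced ECCFIC, the expected squared kernel distance between the conditional and marginal laws of $X$. Their estimators have the form $\operatorname{tr}(\mathbf KV)$, where $\mathbf K$ is the Gram matrix of the $X$ sample and $V$ is obtained by slicing or smoothing $Y$. HSIC (Gretton et al. 2008) and the graph statistics of Deb, Ghosal and Sen (2020) are built in the same way. Ke and Yin found that the choice of $V$ matters for power. They left open both the optimization over kernels and tuning parameters and the theory in growing dimension.

The statistical literature mostly gives optimal rates for regular Euclidean or manifold designs (Guerre and Lavergne 2002; Berrett, Kontoyiannis and Samworth 2021; Green, Balakrishnan and Tibshirani 2021; Albert et al. 2022; Kim, Balakrishnan and Wasserman 2022). Lin and Han (2023) and Azadkia and Dette (2026) study particular weights for Chatterjee's related coefficient. Exact constants go back to Ermakov (1990); see also Ingster and Suslina (2003) and Ingster and Sapatinas (2009). That theory, like the rate theory of Neykov (2023), uses a basis in which the alternative is invariant under sign changes. A Lipschitz class generally has no such basis.

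In machine learning, Gretton et al. (2012) select a kernel from a given family, and Hagrass, Sriperumbudur and Li (2024) obtain optimal two-sample rates by spectral regularization. The closest methods to ours come from optimization. Juditsky and Nemirovski (2018) show that a semidefinite program yields linear *estimates* that are minimax up to logarithms under quadratic constraints; the underlying relaxation bound is due to Nemirovski, Roos and Terlaky (1999). Our program is maximum variance unfolding (Weinberger and Saul 2006) with one additional constraint.

Here we solve the problem of choosing $V$, and growing dimension is what makes an exact solution possible on general designs. Under the conditions of Section 3.1, the smallest ECCFIC that any level $\alpha$ test can detect with power $1-\beta$ is asymptotic to
$$\max\Big\{\tfrac1n\operatorname{tr}\Gamma:\ \Gamma\in\mathcal G,\ \|\Pi\Gamma\|_F\le\sqrt2\,(z_\alpha+z_\beta)\,\sigma\Big\}.$$
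In this formula $\mathcal G$ is the set of Gram matrices of conditional mean embeddings allowed by the smoothness assumption, $\Pi$ is U-centering, $z_\alpha$ is an upper normal quantile, and $\sigma^2$ is the HSIC of $X$ with itself. The U-centered maximizer, slightly corrected, is the optimal weight matrix. No density, dimension bound or Euclidean structure is assumed for $Y$. To our knowledge, this is the first sharp minimax testing theorem for Lipschitz alternatives on general metric designs. Its lower bound rests on the phenomenon of Johnson and Lindenstrauss (1984): with many feature directions, a random perturbation of the law of $X$ nearly reproduces any prescribed Gram matrix.

Section 2 constructs the weights, and Section 3 states their optimality. Section 4 summarizes the computation, Section 5 treats unknown smoothness, Section 6 works out examples, and Section 7 discusses limitations. Proofs are in the Appendix.

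## 2. Optimal Weights for ECCFIC

### 2.1. ECCFIC on a Design

Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space, feature map $\phi$, and $K(x,x)\le1$. We condition on the design $y_1,\dots,y_n$, where $n\ge4$. Thus $X_1,\dots,X_n$ are independent with laws $\mathbf P=(P_1,\dots,P_n)$, and the null hypothesis is $P_1=\dots=P_n$. Put $\mu_i=E\phi(X_i)$, $\bar\mu=n^{-1}\sum_i\mu_i$, and
$$\Gamma(\mathbf P)_{ij}=\langle\mu_i-\bar\mu,\mu_j-\bar\mu\rangle,\qquad \mathcal H_K^2(\mathbf P)=n^{-1}\operatorname{tr}\Gamma(\mathbf P).$$
The last quantity is ECCFIC with $Y$ uniform on the design.

For symmetric matrices, write $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $|A|$ be the matrix of absolute entries, $A^\circ$ the off-diagonal part, and $H=I-\mathbf 1\mathbf 1^T/n$.

**Definition 1 (Smoothness model).** Given matrices $Q_m\succeq0$ and numbers $\rho_m\ge0$, let
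$$\mathcal G=\{\Gamma\succeq0:\ \Gamma\mathbf 1=0,\ \langle Q_m,\Gamma\rangle\le\rho_m,\ m=1,\dots,M\}.$$
The list always includes the constraints $\Gamma_{ii}\le4$, which every $\Gamma(\mathbf P)$ satisfies. Hence $M\ge n$ and $\mathcal G$ is compact. We assume $\mathcal G\ne\{0\}$. The alternative at separation $\delta$ is
$$\mathcal A(\delta)=\{\mathbf P:\ \Gamma(\mathbf P)\in\mathcal G,\ \mathcal H_K^2(\mathbf P)\ge\delta\}.$$

The main case is the *Lipschitz model* $\|\mu_i-\mu_j\|\le\Lambda\,d(y_i,y_j)$ for a metric $d$. Its constraints are $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\le\Lambda^2d(y_i,y_j)^2$, so $M\le n^2$. Bounds on higher differences, graph Sobolev norms and vanishing interactions also fit Definition 1.

### 2.2. Weights via a Semidefinite Program

Let $\mathcal U$ be the space of symmetric matrices with zero diagonal and zero row sums. The orthogonal projection $\Pi$ onto $\mathcal U$ is the U-centering of Székely and Rizzo (2014). For $V\in\mathcal U$, define
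$$T(V)=\sum_{i,j}V_{ij}K(X_i,X_j).$$
Its mean is $\langle V,\Gamma(\mathbf P)\rangle$, and its null standard deviation is proportional to $\|V\|_F$.

**Definition 2 (Optimal weights).** Let
$$s=s(\delta)=\min\{\|\Pi\Gamma\|_F:\ \Gamma\in\mathcal G,\ \operatorname{tr}\Gamma\ge n\delta\}.\tag{1}$$
If (1) is feasible and $s>0$, let $\Gamma^*$ be a minimizer and put $W^*=\Pi\Gamma^*/s$. Also let
$$\Delta(t)=\max\{n^{-1}\operatorname{tr}\Gamma:\ \Gamma\in\mathcal G,\ \|\Pi\Gamma\|_F\le t\}.$$

Scaling shows that $\Delta(s(\delta))=\delta$ when $s(\delta)>0$. If (1) is infeasible, then $\mathcal A(\delta)$ is empty. We compare weights through their worst-case standardized mean. The *efficiency* of $V\in\mathcal U$ is $e(V)=\min_\Gamma\langle V,\Gamma\rangle/(s\|V\|_F)$, where $\Gamma$ ranges over the feasible set of (1).

**Theorem 1.** The matrix $W^*$ does not depend on the minimizer chosen, $e(W^*)=1$, and $e(V)\le\langle V,W^*\rangle/\|V\|_F$ for every nonzero $V\in\mathcal U$.

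Since $W^*$ is indefinite, an alternative may inflate the variance of $T(W^*)$ without raising its mean. We remove this difficulty by using
$$W=W^*+\theta\,\Pi\{(W^*)^2\},\qquad\theta>0.\tag{2}$$
Write $V^\pi_{ij}=V_{\pi(i)\pi(j)}$. The test $\psi^*$ rejects when at most a fraction $\alpha$ of all permutations $\pi$ satisfy $T(W^\pi)\ge T(W)$. By exchangeability, it has level $\alpha$ for every $n$.

## 3. Minimax Properties

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection limit* $\delta^*$ is the infimum of those $\delta$ for which some level $\alpha$ test has power at least $1-\beta$ throughout $\mathcal A(\delta)$. This requirement is vacuous when $\mathcal A(\delta)$ is empty.

### 3.1. The Exact Detection Limit

Let $P$ be a reference law, and let $\Sigma\neq0$ be the covariance operator of $\phi(X)$ under $P$. Put
$$\sigma=\|\Sigma\|_{HS},\qquad\lambda=\|\Sigma\|_{op},\qquad r=\sigma^2/\lambda^2\ge1.$$
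We call $r$ the *effective dimension*. Call $\mathbf P$ *local* if $|dP_i/dP-1|\le\eta$ for all $i$. Let $\mathcal A_\eta(\delta)$ be the local members of $\mathcal A(\delta)$, and let $\delta^*_\eta$ be the corresponding detection limit. Three numbers describe how spread out $\Gamma^*$ is:
$$b^*=\max_i\Gamma^*_{ii},\qquad \omega=\frac{\|\,|\Gamma^*|\,\|_{op}}{s},\qquad \omega'=\max_m\frac{\|Q_m^{1/2}\Gamma^*Q_m^{1/2}\|_{op}}{\rho_m}\quad(0/0=0).$$
All objects, including $K$, $P$ and the sample spaces, may vary as $n\to\infty$. We use the following conditions.

(C1) $s/(\sqrt2\sigma)\to a\in(0,\infty)$.

(C2) $\eta\to0$ and $b^*\log M=o(\eta^2\sigma^2)$.

(C3) $(\omega^2+\omega'\log M)/r\to0$.

Condition (C1) puts $\delta$ at the critical scale. Condition (C2) says that each observation carries little of the least favorable signal. It holds on every design if the model includes bounds $\Gamma_{ii}\le b$ with $b\log M=o(\sigma^2)$ and $\eta$ vanishes slowly enough.

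Condition (C3) asks for many degrees of freedom, from either the kernel or the design. We always have $\omega'\le1$, and Lemma 1 gives $\omega\le1+o(1)$ under (C1) and (C2). Thus **(C3) holds for every design and every model when $r/\log M\to\infty$.**

For instance, take $P=N(0,I_p)$ and $K(x,x')=\exp\{-\|x-x'\|^2/(2p)\}$, the scale of the median heuristic. The Gaussian Poincaré inequality gives $\lambda\le1/p$. For independent $X,X'$ and each coordinate $j$, we have $E\{X^{(j)}X'^{(j)}K(X,X')\}\sim1/(ep)$. Together these give $\sigma^2\asymp1/p$ and $r\asymp p$.

**Theorem 2 (Exact minimaxity).** Assume (C1)–(C3). Choose $\theta$ with $\theta\sqrt r\to\infty$ and $\theta(\omega+\eta)\to0$. Such a choice exists, and $\theta=(\log M)^{-1/2}$ works when $r/\log M\to\infty$.

1. For every $c\ge1$,
$$\liminf_n\ \inf_{\mathbf P\in\mathcal A_\eta(c\delta)}E_{\mathbf P}\psi^*\ge\Phi(ca-z_\alpha).$$
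2. For every $c\in(0,1)$ and all tests $\psi_n$ that have level $\alpha$ under the single law $P^n$,
$$\limsup_n\ \inf_{\mathbf P\in\mathcal A_\eta(c\delta)}E_{\mathbf P}\psi_n\le\Phi(ca-z_\alpha).$$

Taking $a=z_\alpha+z_\beta$ and letting $c$ approach one from each side gives the formula in the Introduction.

**Corollary 1.** If $s(\delta)=\sqrt2(z_\alpha+z_\beta)\sigma$ and (C2) and (C3) hold, then
$$\delta_\eta^*\sim\Delta\{\sqrt2(z_\alpha+z_\beta)\sigma\},$$
and $\psi^*$ attains this limit.

Given $\mathcal G$ and $\delta$, the matrix $W^*$ depends on none of $K$, $P$ and $\alpha$. The competing tests in part 2 may know $P$ and need not be quadratic. In particular, whitening or learning the features of $X$ cannot improve this limit.

### 3.2. Finite Samples

The next result needs none of (C1)–(C3) and is not restricted to local alternatives. Let $\kappa=\frac12\sup_{x,x'}\|\phi(x)-\phi(x')\|$. A Gaussian kernel on $\mathbb R^p$ has $\kappa^2=1/2$.

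**Theorem 3.** Let $C=5/\sqrt\alpha+23/\beta$. There is $c_0>0$, depending only on $\alpha$ and $\beta$, such that for every $n\ge4$ and every model,
$$\frac{c_0\kappa^2}{\log M}\,\Delta(1)\le\delta^*\le C\,\Delta(1).$$
The upper bound is attained by $\psi^*$ with $\delta=C\Delta(1)$ and $\theta=1$.

## 4. A Permutation Algorithm

1. Solve (1), using only the design, the model and $\delta$.
2. Form $W$ by (2) and compute $T(W)$.
3. Compare $T(W)$ with its values under permutations of the $X$ sample.

Step 1 is a convex program in one $n\times n$ matrix with $M+1$ linear inequalities. It is solved once, whatever the number of permutations or responses. Using random permutations, together with the identity, preserves the level. Our power statements refer to the full permutation test.

## 5. An Extension to Unknown Smoothness

The Lipschitz constant is rarely known. Let $\{\mathcal G_\Lambda\}$ be any nested family of models, with associated $\mathcal A_\Lambda$ and $\Delta_\Lambda$.

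**Theorem 4.** There is a level $\alpha$ Bonferroni combination of at most $\log_2n+3$ tests of the form $\psi^*$ that, for every $\Lambda$, has power at least $1-\beta$ on $\mathcal A_\Lambda\{C'\Delta_\Lambda(1)\log\log n\}$. The constant $C'$ depends only on $\alpha$ and $\beta$.

## 6. Worked Examples

We take $\delta$ small enough that the constraints $\Gamma_{ii}\le4$ are inactive at $\Gamma^*$.

**Example 1 (Nominal $Y$).** Suppose there are $L\ge2$ groups of sizes $n_l\ge2$, and the model says only that $\mu_i$ is constant within groups. Let $\mathbf 1_l$ indicate group $l$, and put $B=\sum_l\mathbf 1_l\mathbf 1_l^T/(n_l-1)$. Then $V=\Pi B$ has entries
$$V_{ij}=B_{ij}-\frac1{n-1}\quad(i\ne j),\qquad \|V\|_F^2=\sum_l\frac{n_l}{n_l-1}-\frac n{n-1}\in[L-1,2L].\tag{3}$$
Every $\Gamma\in\mathcal G$ satisfies $\langle V,\Gamma\rangle=n\operatorname{tr}\Gamma/(n-1)$. By Cauchy–Schwarz, $\Gamma^*\propto HBH$, $W^*\propto V$, and $s=n^2\delta/\{(n-1)\|V\|_F\}$. The statistic $T(V)/n$ is the U-statistic version of Ke and Yin's slicing estimator.

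Here $\omega\le6/\sqrt{L-1}$, $\omega'=b^*/4$ and $b^*=O\{s/(n_{\min}\sqrt L)\}$. So Corollary 1 applies, with $\eta$ vanishing slowly, if $rL\to\infty$ and $n_{\min}\sqrt L\,\sigma/\log n\to\infty$. With equal group sizes, $W$ is a positive multiple of $V$, and $\psi^*$ is their permutation kernel ANOVA itself. That test therefore attains the exact local minimax limit in balanced layouts with $L\to\infty$, even for fixed $K$ and $P$.

**Example 2 (Continuous $Y$).** Take $n$ equally spaced points on a circle of length one, with the Lipschitz model for arc length. Suppose $\nu=\Lambda/(2\pi\sqrt\delta)$ satisfies $\nu\to\infty$ and $\nu=o(n)$. Averaging over rotations, we may take $\Gamma$ circulant with eigenvalues $n\delta p_k$, where $(p_k)_{k\ne0}$ is a probability vector. Only the constraints between neighbors matter. With $\tilde k=(n/\pi)\sin(\pi k/n)$, problem (1) becomes
$$s^2=n^2\delta^2\min\Big\{\sum_kp_k^2-\frac1{n-1}:\ \sum_kp_k\tilde k^2\le\nu^2\Big\}.$$
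The solution is Ermakov's filter $p_k\propto(1-\tilde k^2/k_0^2)_+$, with $k_0\sim\sqrt5\nu$ and $s^2\sim3n^2\delta^2/(5\sqrt5\nu)$. If $r/\log n\to\infty$ and $\delta\log n=o(\sigma^2)$ at the critical $\delta$, then for slowly vanishing $\eta$,
$$\delta^*_\eta\sim\Big\{\frac{5\sqrt5\,(z_\alpha+z_\beta)^2\sigma^2\Lambda}{3\pi n^2}\Big\}^{2/5}.$$
These conditions hold in the Gaussian setting of Section 3.1 when $\Lambda$ is fixed and $\log n\ll p=O(n)$.

We can now compare the U-centered forms of slicing and smoothing.

* With $L$ equal arcs, the within-slice sum of squares is at most $n\Lambda^2/(12L^2)$. Regular star polygons with $L$ sides, and convex combinations of their Gram matrices, attain this asymptotically. The guaranteed standardized mean is thus asymptotically $n\{\delta-\Lambda^2/(12L^2)\}/\sqrt L$. The best $L$ gives efficiency $\{16\sqrt3/(15\pi)\}^{1/2}\approx0.767$.
* Gaussian smoothing has asymptotic eigenvalues $e^{-k^2/(2\tau^2)}$. By Jensen's inequality, the worst spectrum is concentrated near $|k|=\nu$. The best choice, $\tau=\sqrt2\nu$, gives efficiency $\{5\sqrt5/(3\sqrt{2\pi e})\}^{1/2}\approx0.950$.

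**Example 3 (Factorial $Y$).** Replicate $\{-1,1\}^q$ equally often and use Hamming distance. By symmetry, $\Gamma^*$ has eigenvalue $n\delta p_S$ on the interaction indexed by $S\neq\emptyset$. The constraint is $\sum_Sp_S|S|\le q\Lambda^2/(4\delta)$, so $p_S\propto(1-|S|/k_0)_+$. As $\delta$ decreases, the optimal test moves from main effects alone to the full one-way ANOVA.

At $\delta=q\Lambda^2/4$ only main effects remain, and $s\sim n\delta/\sqrt q$ as $q\to\infty$. The mutual informations between the $q$ independent coordinates and a label with $L$ values sum to at most $\log L$. By Pinsker's inequality, $L$ slices therefore retain at most a fraction $2\log L/q$ of $\operatorname{tr}\Gamma^*$. For the weights (3), this gives $\langle V,\Gamma^*\rangle\le n\delta\{2\log L/q+1/(n-1)\}$. Hence every slicing, whatever the number and shape of its slices, has efficiency at most $O(q^{-1/2})$.

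**Example 4 (The order $\log M$ is needed).** Let $X$ take $r+1$ values, with $P$ uniform and $K(x,x')=I\{x=x'\}$. The effective dimension is $r$, and all $\mu_i$ lie in an $r$-dimensional affine space. Put $q=16r+1$ and $N=256\cdot17^q$. By rounding the masses on a $1/8$-net, choose $N$ points of the unit sphere in $\mathbb R^q$ whose empirical law is within quadratic Wasserstein distance $1/4$ of uniform. Repeat each point $N$ times and use the Euclidean Lipschitz model. Then $n=N^2$ and $r\asymp\log M$.

Kirszbraun's extension theorem and the spherical Poincaré inequality give
$$\mathcal H_K(\mathbf P)\le\Lambda\sqrt{r/(q-1)}+\Lambda/4=\Lambda/2$$
for every $\mathbf P$ in the model. Yet (1) is feasible at $\delta=\Lambda^2/2$, as the centered Gram matrix of the $\Lambda y_i$ shows. Example 1 gives $s\ge n\delta/\sqrt{2N}$. Choose $\Lambda$ so that $s=\sqrt2(z_\alpha+z_\beta)\sigma$. Then $b^*\le4\Lambda^2=O(\sigma n^{-3/4})$, so (C2) holds for suitable $\eta$. But $\delta^*_\eta\le\delta/2$. Thus Corollary 1 can fail when $r\asymp\log M$.

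## 7. Discussion

Slices, bandwidths, weight functions and graphs are all ways of choosing one matrix, and program (1) chooses it directly. Several limitations remain. The kernel $K$ is taken as given, because it defines the criterion. The lower bounds are conditional on the design, and an unconditional problem can be easier. For Lipschitz models with small effective dimension, we prove optimality only up to a logarithm. The adaptive test of Section 5 is not claimed to have a sharp constant. Finally, large irregular designs will need fast approximate solvers for (1).

## Appendix: Proofs

### A.1. Proof of Theorem 1

The image of the feasible set under $\Pi$ is compact and convex, and $\Pi\Gamma^*$ is its unique point of least norm. Hence $\langle W^*,\Gamma\rangle=\langle W^*,\Pi\Gamma\rangle\ge s$ for every feasible $\Gamma$. For $V\in\mathcal U$ we have $\langle V,\Gamma^*\rangle=s\langle V,W^*\rangle$. ∎

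### A.2. Four Lemmas

**Lemma 1.** Let $A\succeq0$, $A\mathbf 1=0$ and $b=\max_iA_{ii}$. Then $\Pi A=A-HDH$, where $D$ is diagonal, $-2b\le D_{ii}\le2A_{ii}$, and $\|D\|_F\le2\|A\|_F$. Moreover, $|(\Pi A)_{ij}-A_{ij}|\le6b/n$ for $i\ne j$, and
$$\|A^\circ\|_F\le\|\Pi A\|_F+6b,\qquad\|\,|A|\,\|_{op}\le\|\Pi A\|_F+7b.$$

*Proof.* Take $D_{ii}=\frac n{n-2}\{A_{ii}-\frac{\operatorname{tr}A}{n(n-1)}\}$. Since
$$(HDH)_{ij}=D_{ij}-(D_{ii}+D_{jj})/n+\operatorname{tr}D/n^2,$$
the matrix $A-HDH$ lies in $\mathcal U$. Also $HDH\perp\mathcal U$. The symmetric map from the diagonal of $A$ to that of $D$ has eigenvalues $n/(n-2)$ and $n/(n-1)$. The bounds follow. ∎

**Lemma 2.** Let $V\in\mathcal U$, let $A$ be symmetric with $\max_{i\neq j}|A_{ij}|\le b$, and let $\pi$ be uniform. Then $E(V^\pi)^2=\|V\|_F^2H/(n-1)$, and
$$E\langle V^\pi,A\rangle^2=\frac{2\|V\|_F^2\|\Pi A\|_F^2}{n(n-3)}\le6b^2\|V\|_F^2.$$
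For $k\ge2$, the $L^k$ norm of $\langle V^\pi,A\rangle$ is at most $16kb\|V\|_F$.

*Proof.* The matrix $E(V^\pi)^2$ is permutation invariant, annihilates $\mathbf 1$, and has trace $\|V\|_F^2$. This determines it. For $V,V'\in\mathcal U$, sums over distinct indices satisfy
$$\sum V_{ij}V'_{ik}=-\langle V,V'\rangle,\qquad\sum V_{ij}V'_{kl}=2\langle V,V'\rangle.\tag{4}$$
Replace $A$ by $\Pi A$ and expand the square. The coefficient of $\|V\|_F^2\|\Pi A\|_F^2$ is $2/(n)_2+4/(n)_3+4/(n)_4=2/\{n(n-3)\}$, where $(n)_j$ is a falling factorial.

For the last claim we use a symmetrization as in Kim, Balakrishnan and Wasserman (2022). Draw $m=\lfloor n/2\rfloor$ disjoint ordered pairs of indices at random, and let $x_t$ be the difference of the two coordinate vectors of pair $t$. By (4),
$$\langle V,A^\pi\rangle=\frac{n(n-3)}{4m(m-1)}\,E_x\sum_{t\ne t'}(x_t^TVx_{t'})(x_t^TA^\pi x_{t'}),$$
and the prefactor is at most $4/3$. Given the pairs, composing $\pi$ with independent swaps within pairs turns the sum into a Rademacher chaos of order two. Its squared coefficients sum to at most $64b^2\|V\|_F^2$. Bonami's inequality bounds its $L^k$ norm by $k-1$ times its $L^2$ norm. Minkowski's inequality finishes the proof. ∎

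Let $\xi_i=\phi(X_i)-\mu_i$ have covariance operator $\Sigma_i$, and write $\Gamma=\Gamma(\mathbf P)$. Then
$$T(V)=\langle V,\Gamma\rangle+T_1(V)+T_2(V),$$
where $T_1(V)=2\sum V_{ij}\langle\xi_i,\mu_j\rangle$ and $T_2(V)=\sum V_{ij}\langle\xi_i,\xi_j\rangle$ are centered, with
$$ET_1(V)^2\le4\max_i\|\Sigma_i\|_{op}\langle V^2,\Gamma\rangle,\qquad ET_2(V)^2=2\sum V_{ij}^2\operatorname{tr}(\Sigma_i\Sigma_j).\tag{5}$$

**Lemma 3.** Suppose $\theta\|W^*\|_{op}\le1$. Put $u^2=\langle(W^*)^2,\Gamma\rangle$ and $b=\max_i\Gamma_{ii}$. Then $\|W-W^*\|_F\le\theta\|W^*\|_{op}$, and
$$\langle W,\Gamma\rangle\ge\langle W^*,\Gamma\rangle+\theta u^2-2\theta b,\qquad\langle W^2,\Gamma\rangle^{1/2}\le2u+2\sqrt b.$$

*Proof.* Apply Lemma 1 to $A=(W^*)^2$, which has trace one and $\|A\|_F\le\|W^*\|_{op}$. We have $\langle HDH,\Gamma\rangle=\sum_iD_{ii}\Gamma_{ii}\le2b$. Also,
$$\|W\Gamma^{1/2}\|_F\le(1+\theta\|W^*\|_{op})u+\theta\|D\|_F\sqrt b.\qquad∎$$

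Both lower bounds use the following construction. Fix $P$ and a matrix $\Gamma\succeq0$ with $\Gamma\mathbf 1=0$. Write $Ph=\int h\,dP$, $\tilde\phi=\phi-P\phi$, and $\tilde K(x,x')=\langle\tilde\phi(x),\tilde\phi(x')\rangle$. Let $(\lambda_k,v_k)$ be the eigenpairs of $\Sigma$, let $g_k$ be independent $N(0,\Gamma)$ vectors, and set
$$f_i(x)=\sigma^{-1}\sum_kg_{ki}\langle\tilde\phi(x),v_k\rangle.$$
Then $Pf_i=0$, $\sum_if_i=0$, and $Ef_i(x)f_j(x')=\Gamma_{ij}\tilde K(x,x')/\sigma^2$. The vectors $P(f_i\tilde\phi)$ have Gram matrix
$$G=\sum_kw_kg_kg_k^T,\qquad w_k=\lambda_k^2/\sigma^2\le1/r,\qquad\sum_kw_k=1.$$
For $Q\succeq0$, $\langle Q,G\rangle$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to $m_Q=\langle Q,\Gamma\rangle$, and none exceeds $w_Q=\|Q^{1/2}\Gamma Q^{1/2}\|_{op}/r$. By Laurent and Massart (2000, Lemma 1),
$$\Pr\{\langle Q,G\rangle>m_Q+2\sqrt{m_Qw_Qt}+2w_Qt\}\le e^{-t}.\tag{6}$$
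Let $E_0$ denote expectation under $P^n$, and put $\mathcal L=E_f\prod_i\{1+f_i(X_i)\}$. The factors can be negative, which part (b) below accounts for.

**Lemma 4.** Put $a_\Gamma^2=\|\Gamma^\circ\|_F^2/(2\sigma^2)$ and $v=\|\,|\Gamma|\,\|_{op}\lambda/\sigma^2$. Suppose $v\le1/16$ and $\operatorname{var}f_i(x)\le1/(8\log n)$ for all $i$ and $P$-almost all $x$.

(a) $E_0\mathcal L=1$ and $E_0\mathcal L^2\le\exp\{a_\Gamma^2/(1-v^2)\}$.

(b) For every event $\mathcal E$ determined by $f$ and every test $\psi$,
$$\Big|E_f\Big[I_{\mathcal E}\,E_0\,\psi\prod_i\{1+f_i(X_i)\}\Big]-E_0\psi\mathcal L\Big|\le2\Pr(\mathcal E^c)^{1/2}.$$

*Proof.* (a) By Wick's formula, $\mathcal L$ is the sum, over all partial matchings of $\{1,\dots,n\}$, of $\prod_{\{i,j\}}\Gamma_{ij}\tilde K(X_i,X_j)/\sigma^2$. Since $\tilde K$ is centered, only the empty matching has nonzero mean. Likewise, two terms are orthogonal unless their matchings cover the same vertices. In that case the two matchings form disjoint alternating cycles, a shared edge counting as a cycle of length two.

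A cycle of length $2k$ contributes the product of its entries of $\Gamma$ times $\operatorname{tr}(\Sigma^{2k})/\sigma^{4k}$. Each alternating cycle corresponds to $2k$ closed walks that start along an edge of the first matching. The absolute contributions of cycles of this length therefore sum to at most
$$\frac{\operatorname{tr}(|\Gamma^\circ|^{2k})\operatorname{tr}(\Sigma^{2k})}{2k\,\sigma^{4k}}\le\frac{a_\Gamma^2v^{2k-2}}k.$$
The sum over collections of cycles is at most the exponential of the sum over single cycles.

(b) Let $F^2=\sum_iP(|f_i|-\frac12)_+^2$. Since $Pf_i=0$ and $2(|x|-1)_+\le(|x|-\frac12)_+^2$, we have $\prod_iP|1+f_i|\le e^{F^2}$. For $Z\sim N(0,v_0)$, $E(|Z|-\frac12)_+^2\le v_0e^{-1/(8v_0)}$. Hence $EF^2\le1/8$.

The function $F$ is 1-Lipschitz on $L^2(P)^n$, where the covariance operator of $f$ has norm at most $v$. Gaussian concentration gives $\Pr(F>EF+t)\le e^{-t^2/(2v)}$. Therefore $Ee^{2F^2}\le e^{1/2}/(1-8v)<4$. The difference in (b) is at most $E(I_{\mathcal E^c}e^{F^2})$, and Cauchy–Schwarz applies. ∎

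### A.3. Proof of Theorem 2

Steps 1–3 concern an arbitrary sequence of local $\mathbf P$, so their conclusions are uniform over local laws. Locality gives
$$(1-\eta)\Sigma\preceq\Sigma_i\preceq(1+\eta)\Sigma,\qquad b=\max_i\Gamma(\mathbf P)_{ii}\le4\eta^2\lambda.$$
Recall that $\lambda\le\sigma\le1$.

*Step 1: the quadratic term.* Lemma 1 and the inequality $\{(\Gamma^*)^2\}_{ii}\le\|\Gamma^*\|_{op}b^*$ show that the entries and squared row norms of $W^*$ are $O(b^*/\sigma)$. Also $\|\,|W^*|\,\|_{op}\le\omega+6b^*/s=\omega+o(\eta)$. Thus $V=W^*$ satisfies
$$\max_{i,j}|V_{ij}|=o(\sigma),\qquad\max_i\sum_jV_{ij}^2=o(\sigma),\qquad\|\,|V|\,\|_{op}=o(\sqrt r).\tag{7}$$
Moreover $\theta\|W^*\|_{op}\to0$, so $\|W-W^*\|_F\to0$.

We claim that (7) and $\|V\|_F\to\tau>0$ imply $T_2(V)/(\sqrt2\sigma)\to N(0,\tau^2)$. The variance converges by (5). Put $h_{ij}=V_{ij}\langle\xi_i,\xi_j\rangle$. By de Jong (1987, Proposition 3.2), a degenerate sum of this kind is asymptotically normal if the three sums below, over distinct indices, are of smaller order than its squared variance. Using $\|\xi_i\|\le2$, we get
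$$\sum Eh_{ij}^4=O\big(\sigma^2\max V_{ij}^2\big),\qquad\sum Eh_{ij}^2h_{ik}^2=O\Big(\lambda\sigma^2\max_i\sum_jV_{ij}^2\Big),$$
$$\sum|Eh_{ij}h_{jk}h_{kl}h_{li}|=O\big(\lambda^2\sigma^2\operatorname{tr}|V|^4\big).$$
All three are $o(\sigma^4)$ by (7).

*Step 2: the critical value.* Put $S=T(W)/(\sqrt2\sigma)$, and let $\pi,\pi'$ be independent uniform permutations. By Lemma 2 and (5),
$$E\langle W^\pi,\Gamma(\mathbf P)\rangle^2=O(b^2),\qquad ET_1(W^\pi)^2=O(\lambda b).$$
Both are $o(\sigma^2)$, so $T(W^\pi)=T_2(W^{*\pi})+o_p(\sigma)$. Lemma 2 also gives $\langle W^{*\pi},W^{*\pi'}\rangle=O_p(1/n)$.

Every fixed linear combination of $W^{*\pi}$ and $W^{*\pi'}$ satisfies (7). By Step 1, the two permuted versions of $S$ converge jointly to independent standard normals. This is Hoeffding's (1952) criterion, so the permutation distribution of $S$ converges to $\Phi$ in probability.

*Step 3: power.* By (5) and Lemma 3, $T_1(W)$ has standard deviation at most $4\sqrt{2\lambda}(u+\sqrt b)$. For each fixed $k$, with probability at least $1-k^{-2}$,
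$$\theta u^2-2\theta b+T_1(W)\ge-\frac{8k^2\lambda}\theta-2\theta b-4k\sqrt{2\lambda b}=-o(\sigma).$$
Here we used $\lambda/\theta=\sigma/(\theta\sqrt r)$ and $\theta\eta\to0$. Consequently,
$$S\ge\frac{\langle W^*,\Gamma(\mathbf P)\rangle}{\sqrt2\sigma}+Z_n-o_p(1),\qquad Z_n\to N(0,1),\tag{8}$$
and $S\to N(0,1)$ under $P^n$. If $\mathbf P\in\mathcal A_\eta(c\delta)$ with $c\ge1$, then $\Gamma(\mathbf P)/c$ is feasible in (1). Hence $\langle W^*,\Gamma(\mathbf P)\rangle\ge cs$, and part 1 follows from (8) and Step 2.

*Step 4: a prior on the alternative.* Fix $c<c'<1$ and put $a'=c'a$. Use the Gaussian construction with $\Gamma=c'\Gamma^*$. Then $\limsup a_\Gamma\le a'$ by Lemma 1, $v=O(\omega/\sqrt r)\to0$, and $\operatorname{var}f_i(x)\le4b^*/\sigma^2=o(\eta^2/\log M)$. So Lemma 4 applies.

Let $\chi(x)=I\{\max_i|f_i(x)|\le\eta/2\}$, and define local laws $\mathbf P_f$ by
$$dP_i/dP=1+\chi f_i-P(\chi f_i).$$
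The cutoff is common to all $i$, so it preserves linear relations among the $f_i$. The matrix $\Gamma(\mathbf P_f)$ is the Gram matrix of the vectors $P(f_i\tilde\phi)-e_i$, where $e_i=P\{(1-\chi)f_i\tilde\phi\}$.

We have $EP(1-\chi)\le2n\exp\{-\eta^2\sigma^2/(32b^*)\}$, which is smaller than any power of $1/M$. Also $EP(f^TQf)\le\langle Q,\Gamma\rangle/\sigma^2$ for $Q\succeq0$. By Markov's inequality, with probability tending to one,
$$P(1-\chi)\le M^{-12},\qquad P(f^TQf)\le M^2\langle Q,\Gamma\rangle/\sigma^2\quad\text{for }Q=I,Q_1,\dots,Q_M.$$
Since $s\le\operatorname{tr}\Gamma^*\le nb^*=o(n\sigma^2)$, we have $1/\sigma=O(M)$. Let $G_e$ be the Gram matrix of the $e_i$. On the event above, Cauchy–Schwarz gives, uniformly over these $Q$,
$$\langle Q,G_e\rangle\le4P(1-\chi)\,P(f^TQf)=O(M^{-8})\langle Q,\Gamma\rangle,\qquad\sum_iP|(1-\chi)f_i|=O(M^{-4}).\tag{9}$$

By (6) with $t=2\log M$ and (C3), all the bounds $\langle Q_m,G\rangle\le\{c'+o(1)\}\rho_m$ hold together with probability at least $1-1/M$. Furthermore,
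$$\frac{\operatorname{var}(\operatorname{tr}G)}{(\operatorname{tr}\Gamma)^2}\le\frac{2\omega}r\to0,\qquad\operatorname{var}\langle W^*,G\rangle\le\frac{2\|\Gamma\|_{op}^2}r=o(\sigma^2).$$
By the triangle inequality, $\langle Q,\Gamma(\mathbf P_f)\rangle^{1/2}$ and $\langle Q,G\rangle^{1/2}$ differ by at most $\langle Q,G_e\rangle^{1/2}$. Also, (9) gives $\|\Gamma(\mathbf P_f)-G\|_F=O(M^{-4})\operatorname{tr}\Gamma=o(\sigma)$ with probability tending to one. Hence there is an event $\mathcal E$, with $\Pr(\mathcal E)\to1$, on which
$$\mathbf P_f\in\mathcal A_\eta(c\delta),\qquad\langle W^*,\Gamma(\mathbf P_f)\rangle=c's+o(\sigma).$$
On $\mathcal E$, the density of $\mathbf P_f$ differs from $\prod_i(1+f_i)$ in $L^1(P^n)$ by at most $\prod_i\{1+2P|(1-\chi)f_i|\}-1=o(1)$. Lemma 4(b) now gives, uniformly over tests,
$$E_f(I_{\mathcal E}E_{\mathbf P_f}\psi)=E_0\psi\mathcal L+o(1).\tag{10}$$

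*Step 5: the likelihood ratio.* We show that $S$ accounts for the whole second moment of $\mathcal L$, a device also used in small subgraph conditioning (Janson 1995). Let $h_B(x)=\min\{B,e^{a'x-a'^2/2}\}$ and $Z\sim N(0,1)$. Since $h_B$ is bounded, continuous and increasing, (8) and (10) give $\liminf E_0\mathcal Lh_B(S)\ge Eh_B(Z+a')$. By Lemma 4(a),
$$\limsup E_0\{\mathcal L-h_B(S)\}^2\le e^{a'^2}-2Eh_B(Z+a')+Eh_B(Z)^2.$$
The right side tends to zero as $B\to\infty$.

Put $k=e^{a'z_\alpha-a'^2/2}$. If $E_0\psi_n\le\alpha$, then
$$E_0\psi_nh_B(S)\le k\alpha+E_0\{h_B(S)-k\}_+\le\Phi(a'-z_\alpha)+o(1).$$
Therefore $\limsup E_0\psi_n\mathcal L\le\Phi(a'-z_\alpha)$. Apply (10) and let $c'\downarrow c$. ∎

### A.4. Proof of Theorem 3

*Upper bound.* Let $\delta=C\Delta(1)$, and suppose $\mathcal A(\delta)$ is nonempty. Then $s\ge C$, since otherwise $\Gamma^*/\max(1,s)$ would contradict the definition of $\Delta(1)$.

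We have $\|W\|_F\le2$, $b\le4$ and $\operatorname{tr}\Sigma_i\le1$. By (5) and Lemma 3, $T(W)$ has mean at least $s+u^2-8$ and standard deviation at most $4u+11$. With probability at least $1-\beta$,
$$T(W)\ge s+u^2-8-(4u+11)/\sqrt\beta\ge s-23/\beta.\tag{11}$$
The last quantity is at least $5/\sqrt\alpha$. By Lemma 2, the permutation second moment is at most 24, so the test rejects.

*Lower bound.* It suffices to treat $\kappa=\frac12\|\phi(x_1)-\phi(x_0)\|>0$ for two given points. Let $P$ be uniform on these points. Then $\sigma=\lambda=\kappa^2$ and $r=1$. Let $\Gamma_0$ attain $\Delta(1)$, and use the Gaussian construction with $\Gamma=\kappa^2\Gamma_0/R$, where $R=C_1\log M$. Lemma 1 gives $a_\Gamma\le25/R$ and $v\le29/R$, while $\operatorname{var}f_i(x)\le4/R$. So Lemma 4 applies when $C_1$ is large.

Let $\mathcal E$ be the event that $\max_i|f_i|\le1$ at both points, $G\in\mathcal G$, and $\operatorname{tr}G\ge c_1\operatorname{tr}\Gamma$. Since $E\exp(-t\operatorname{tr}G/\operatorname{tr}\Gamma)\le(1+2t)^{-1/2}$, the last requirement fails with probability at most $\sqrt{ec_1}$. Together with (6), this gives
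$$\Pr(\mathcal E^c)\le2ne^{-R/8}+Me^{-(R-2)/3}+\sqrt{ec_1}.$$
On $\mathcal E$, the measures $(1+f_i)P$ are probability laws with Gram matrix $G$. They form a member of $\mathcal A\{c_1\kappa^2\Delta(1)/R\}$. A level $\alpha$ test with power $1-\beta$ on this class would satisfy, by Lemma 4,
$$(1-\beta)\Pr(\mathcal E)\le\alpha+(E_0\mathcal L^2-1)^{1/2}+2\Pr(\mathcal E^c)^{1/2}.$$
This is false when $C_1$ is large and $c_1$ is small, depending only on $\alpha$ and $\beta$. ∎

### A.5. Proof of Theorem 4

Consider the $J\le\log_2n+3$ numbers $x_j=4\cdot2^{-j}$, $j\ge0$, that are at least $1/n$. Let $\mathcal G^{(j)}$ be the closure of the union of the models with $\Delta_\Lambda(1)\le x_j$. If nonempty, this set is compact and convex, contains zero, and has $\Delta(1)\le x_j$. Theorem 1 and (11) use only these properties and the bound $\Gamma_{ii}\le4$.

Put $k=\max\{2,\log(J/\alpha)\}$ and $C_n=32ek+23/\beta$. For each $j$, build $\psi^*$ from $\mathcal G^{(j)}$ with $\delta=C_nx_j$, $\theta=1$ and level $\alpha/J$, omitting infeasible cases. By the $L^k$ bound of Lemma 2, this test rejects when $T(W)\ge32ek$. By (11), it has power at least $1-\beta$ on its alternative.

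If $\Delta_\Lambda(1)\ge1/n$, some $x_j$ lies between $\Delta_\Lambda(1)$ and $2\Delta_\Lambda(1)$, and test $j$ covers $\mathcal A_\Lambda\{2C_n\Delta_\Lambda(1)\}$. If $\Delta_\Lambda(1)<1/n$, then $\|\Pi\Gamma\|_F\le\operatorname{tr}\Gamma$ and scaling show that every $\Gamma\in\mathcal G_\Lambda$ has trace at most $n\Delta_\Lambda(1)$. That alternative is then empty. Finally, $C_n=O(\log\log n)$. ∎
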